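# Exact Snapshot Thresholds for Attaining the Cramér-Rao Bound with Sparse Arrays in Measurement-Dependent SNR Regimes

Claude

*Autonomous unpublished manuscript*

Abstract—**When the per-antenna Signal-to-Noise Ratio (SNR) of an $M$-sensor array is $cM^{-\alpha}$, $\alpha\ge1$, the Cramér-Rao Bound (CRB) of nested and coprime arrays is below that of a Uniform Linear Array (ULA) by a factor of order $M^2$. This paper determines how many snapshots an estimator needs to realize this gain. We treat two equal-power sources whose separation is the only unknown and ranges over a fixed interval, with $\alpha>1$, $M\to\infty$, and $\beta c^{-2}M^{2\alpha-2}\log M$ snapshots. For every geometry of polynomial aperture, the minimax mean-squared error is within a factor $M^{o(1)}$ of the CRB if and only if $\beta$ reaches a threshold given by one integral of the beampattern. The threshold is $12$ for the ULA, $80/3$ for nested and coprime arrays with equal subarrays, and $24$ for the best nested arrays. We also find exact error exponents below threshold. For $\beta\le12$, no array has a better exponent than the ULA. For $2<\beta<16$, nested and coprime arrays with equal subarrays are worse than the ULA by a power of $M$.**

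Index Terms—**Cramér-Rao bound, measurement-dependent SNR, minimax estimation, sparse arrays, threshold effect.**

## I. Introduction

Nested and coprime arrays spread $M$ sensors over an aperture of order $M^2$ [2], [3], and this lowers their CRB at high SNR [4]. Shahsavari and Pal [1] proved that the advantage survives in a measurement-dependent SNR (MD-SNR) regime, where the SNR falls as sensors are added. Their bound depends on the geometry only through the variance of the sensor positions. It can therefore be made arbitrarily small by stretching the array, and it does not indicate when an estimator can reach it.

Work on this threshold effect falls into two groups. The first analyzes particular estimators. It includes sufficient conditions for the absence of outliers [5], finite-snapshot guarantees for coarray ESPRIT [6], and the method of interval errors, which approximates the mean-squared error (MSE) by adding up sidelobe contributions [7], [8]. Numerical designs based on that approximation favor compact arrays at low SNR [9]. The second group bounds the error of all estimators, usually through binary tests, as in the Ziv-Zakai bound [10].

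The two groups do not meet. A sum over sidelobes can overcount their effect, while a binary test ignores how many there are. To our knowledge, no exact threshold has been proved for a general geometry.

**Our Contributions:** We ask: *How many snapshots does a given array need to attain its CRB in the MD-SNR regime, and which array is best with fewer?* We answer both parts for large arrays under assumptions (A1)–(A3) below. The main step is a converse. For any geometry of polynomial aperture, if the sum over sidelobes exceeds the CRB by a power of $M$, then so does the error of every estimator. We then compute the thresholds of the arrays in [1], their error exponents below threshold (for equal subarrays), and the best exponent over all arrays.

## II. Problem Formulation and Review of Past Work

### A. Measurement Model

The antennas lie at distinct integers $d_1,\dots,d_M$, in half-wavelengths. They record $L$ independent snapshots of two uncorrelated Gaussian sources of power $p$, at spatial frequencies $w$ and $w+\delta$, in white Gaussian noise of power $\sigma_n^2$. As in [1], only $\delta$ is unknown. We assume:

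- (A1) $\delta\in[0,W]$, where $W\in(0,\pi]$ is fixed.
- (A2) $p/\sigma_n^2=cM^{-\alpha}$ with $\alpha>1$, so that $\rho:=Mp/\sigma_n^2\to0$.
- (A3) $L=\lceil\beta\rho^{-2}\log M\rceil$ for a constant *budget* $\beta>0$. We write $n=L\rho^2=\beta\log M+o(1)$.

Limits are taken as $M\to\infty$, possibly along a subsequence. Logarithms are natural, and $\|\cdot\|$ is the Frobenius norm for matrices.

Let $\mathbf P_t$ be the projector onto $(e^{jd_mt})_{m\le M}$. After scaling and a known phase rotation, the snapshots $Y=(\mathbf y_1,\dots,\mathbf y_L)$ satisfy
$$\mathbf y_l\sim\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma_\delta),\qquad \boldsymbol\Sigma_\delta=\boldsymbol\Sigma_*+\rho\mathbf P_\delta,\qquad\boldsymbol\Sigma_*=\mathbf I+\rho\mathbf P_0 .$$
Let $\phi(t)=M^{-1}\sum_me^{jd_mt}$, let $B=|\phi|^2$ be the beampattern, and let $S$ be the standard deviation of the positions. Then $\operatorname{tr}(\mathbf P_s\mathbf P_t)=B(s-t)$ and
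$$\tfrac12\|\mathbf P_t-\mathbf P_0\|^2=1-B(t)=\frac1{M^2}\sum_{m,m'}\big(1-\cos (d_m-d_{m'})t\big)\le S^2t^2. \tag{1}$$

The minimax MSE is
$$R(\beta)=\inf_{\hat\delta}\sup_{\delta\in[0,W]}\mathbb E_\delta(\hat\delta-\delta)^2,$$
which is nonincreasing in $\beta$. A sequence of arrays *attains its CRB* at $\beta$ if $R(\beta)\le M^{o(1)}\mathrm{CRB}$. It is *regular* if $1-B(t)=\Omega(\min\{1,S^2t^2\})$ on $[0,W]$.

### B. Review of the CRB and of Optimal Signaling

In this notation, the bounds of [1] read
$$\frac1{2nS^2}\le\mathrm{CRB}\le\frac{(1+2\rho)^2}{2nS^2}.$$
Besides the ULA $\{1,\dots,M\}$, that paper considers
$$\mathcal D_{\rm Nest}=\{1,\dots,N_1\}\cup\{(N_1+1)k\}_{k=1}^{N_2},\qquad \mathcal D_{\rm CP}=\{N_1k\}_{k=1}^{2N_2}\cup\{N_2k\}_{k=1}^{N_1},$$
with $N_1,N_2$ coprime in the second case. Let $\mu\in(0,1)$ be the limiting fraction of sensors in the first subarray. We call the array *balanced* if $\mu=1/2$. Both families have $S=\Theta(M^2)$.

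The closest exact result is due to Burnashev [11]; see also [12]. If a parameter is sent through unit white Gaussian noise with the *best* signals of energy $n$, the MSE is $e^{-n/6+o(n)}$. The constant $12$ and the exponent $\beta/6$ below are counterparts of this result. We do not use it, since we need a converse for each *given* geometry, in a model where the parameter enters through the covariance.

## III. Main Results: Exact Thresholds and Error Exponents in Low SNR Regimes

### A. Arbitrary Arrays

Define
$$\Lambda(\beta)=S^3\int_0^Wt^2M^{-\beta(1-B(t))/4}\,dt,\qquad\lambda(\beta)=\limsup_{M\to\infty}\frac{\log(1+\Lambda(\beta))}{\log M},$$
and $\beta^*=\inf\{\beta:\lambda(\beta)=0\}$. The function $\lambda$ is nonincreasing and Lipschitz, so $\lambda(\beta)=0$ exactly when $\beta\ge\beta^*$.

**Theorem 1:** Assume (A1)–(A3) and $S\le M^{O(1)}$. The arrays attain their CRB at $\beta$ if and only if $\beta\ge\beta^*$. If they are regular and $\beta>\beta^*$, then $R(\beta)=\Theta(\mathrm{CRB})$.

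Every covariance matrix $\boldsymbol\Gamma$ below satisfies $\|\boldsymbol\Gamma-\mathbf I\|=O(\rho)$. Let $p_{\boldsymbol\Gamma}$ be the density of $L$ snapshots with this covariance. For Hermitian $\mathbf T$ with $\|\mathbf T\|=O(\rho)$, expanding $\log\det$ gives
$$\log\mathbb E_{\boldsymbol\Gamma}\,e^{\mathbf y^H\mathbf T\mathbf y}=\operatorname{tr}(\boldsymbol\Gamma\mathbf T)+(1+O(\rho))\|\mathbf T\|^2/2. \tag{2}$$
Under $\boldsymbol\Gamma$, the log-likelihood ratio against $\boldsymbol\Gamma'$ has mean $(1+O(\rho))L\|\boldsymbol\Gamma-\boldsymbol\Gamma'\|^2/2$ and variance $O(n)$. Hence
$$\mathbb E_{\boldsymbol\Gamma}\Big|\log\frac{p_{\boldsymbol\Gamma}}{p_{\boldsymbol\Gamma'}}-\frac L2\|\boldsymbol\Gamma-\boldsymbol\Gamma'\|^2\Big|=o(\log M). \tag{3}$$

*Proof of sufficiency:* Take $N=\lceil WS\sqrt n\rceil$, $\tau=W/N$ and $t_k=k\tau$ for $0\le k\le N$. Then $\mathrm{CRB}=\Theta(\tau^2)$. Let $\hat\delta$ be the grid point that maximizes the beamformer output
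$$z_k=\frac1{\rho L}\sum_l\big(\mathbf y_l^H\mathbf P_{t_k}\mathbf y_l-\operatorname{tr}(\mathbf P_{t_k}\boldsymbol\Sigma_*)\big).$$
Let $t_i$ be the grid point nearest to $\delta$, and put $B_k=B(t_k-\delta)$. For bounded $a,b$, (2) gives
$$\log\mathbb E_\delta e^{n(az_i+bz_k)}=n(aB_i+bB_k)+(1+O(\rho))\tfrac n2\|a\mathbf P_{t_i}+b\mathbf P_{t_k}\|^2. \tag{4}$$

Let $g(t)=\sqrt n\|\mathbf P_t-\mathbf P_0\|$ and $g_k=g(t_k-\delta)$, so that $g_i\le1$ by (1). Taking $b=-a=1/2$ gives, for any fixed $\eta>0$,
$$\Pr(\hat\delta=t_k)\le e^{-(g_k^2-g_i^2)/4+(1+O(\rho))(g_k+g_i)^2/8}\le C_\eta e^{-(1-\eta)g_k^2/8}. \tag{5}$$
By (1), $g$ changes by at most $\sqrt2$ over a distance $\tau$, and $g\le\sqrt{2n}$. So $e^{-g^2/8}=(1+o(1))M^{-\beta(1-B)/4}$ changes by a factor $M^{o(1)}$ over a grid cell, and grid sums can be compared with integrals. Multiply (5) by $(t_k-\delta)^2$, sum over $k$, and let $\eta\to0$. This gives
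$$R(\beta)\le S^{-2}M^{\lambda(\beta)+o(1)}. \tag{6}$$

Now let the arrays be regular and $(1-\eta)\beta>\beta^*$. The terms with $|t_k-\delta|\le1/S$ have $g_k^2=\Omega((t_k-\delta)^2/\tau^2)$, so they sum to $O(\tau^2)$. The other terms have $1-B_k=\Omega(1)$. They are therefore smaller by a power of $M$ than the corresponding terms at budget $\beta^*$, whose sum is at most $M^{o(1)}S^{-2}$. Thus $R=O(\tau^2)$.

Conversely, the hypotheses $\delta=0$ and $\delta=\tau$ have bounded Kullback-Leibler divergence. Le Cam's two-point bound then gives $R=\Omega(\tau^2)$ for every array and budget. ∎

For necessity, we study data that lie midway between two sets of hypotheses. The sum over sidelobes does not overcount if such data still identify one hypothesis in each set. Lemmas 1 and 2 give a condition for this, and Lemma 3 converts it into a lower bound.

Consider a finite family $\{\boldsymbol\Gamma_x\}_{x\in A}$. Let $X$ have prior $\pi$, let $Y\sim p_{\boldsymbol\Gamma_X}$, and let $X'$ be a fresh draw from the posterior $\pi(\cdot|Y)$. Put
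$$\Delta(x,x')=L\|\boldsymbol\Gamma_x-\boldsymbol\Gamma_{x'}\|^2,\qquad h(A)=\max_\pi H(X|Y).$$
The first lemma is a covariance analogue of a standard consequence of the I-MMSE identity [13].

**Lemma 1:** $I(X;Y)\ge(1-O(\rho))\,\mathbb E\Delta(X,X')/4$.

*Proof:* First take one snapshot $\mathbf y$ and any prior. Put $\bar{\boldsymbol\Gamma}=\mathbb E\boldsymbol\Gamma_X$ and $\mathbf T_x=\boldsymbol\Gamma_x-\bar{\boldsymbol\Gamma}$. The variable $\operatorname{tr}(\mathbf T_X\mathbf T_x)$ is centered and bounded by $O(\rho)\|\mathbf T_x\|$. By (2) and Hoeffding's lemma, the marginal law of $\mathbf y$ satisfies
$$\log\mathbb Ee^{\mathbf y^H\mathbf T_x\mathbf y}\le\operatorname{tr}(\bar{\boldsymbol\Gamma}\mathbf T_x)+(1+O(\rho))\|\mathbf T_x\|^2/2.$$
The Donsker-Varadhan inequality with test function $\mathbf y^H\mathbf T_x\mathbf y$ therefore gives $I(X;\mathbf y)\ge(1-O(\rho))\mathbb E\|\mathbf T_X\|^2/2$.

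By exchangeability, $I(X;\mathbf y_l|\mathbf y_1,\dots,\mathbf y_{l-1})$ is nonincreasing in $l$. Hence $I(X;Y)\ge L\,I(X;\mathbf y_{L+1}|Y)$. Apply the one-snapshot bound with the posterior as prior. The posterior variance of $\boldsymbol\Gamma_X$ is $\frac12\mathbb E[\|\boldsymbol\Gamma_X-\boldsymbol\Gamma_{X'}\|^2|Y]$, which gives the claim. ∎

**Lemma 2:** Fix $m$ and $\eta>0$, and let $|A|\le M^{O(1)}$. Suppose $A$ has $m$ partitions such that $\Delta(x,x')\ge4(1+\eta)\log|A|$ whenever $x$ and $x'$ lie in different blocks of every partition. Then
$$h(A)\le\max_Gh(G)+O(\sqrt{\log M}),$$
where $G$ ranges over all the blocks.

*Proof:* The derivative of $H(X|Y)$ in $\pi_x$ is $\mathbb E_x[-\log\pi(x|Y)]$, which tends to infinity as $\pi_x\to0$. A maximizing prior $\pi$ therefore has full support, and Lagrange's condition gives
$$\mathbb E_x[-\log\pi(x|Y)]=h(A)\quad\text{for every }x\in A.$$
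The same holds on each block $G$, with its own maximizing prior $\pi_G$.

For any prior of full support, $-\log\pi(x|Y)$ has variance $O(\log M)$ under $x$. Indeed, its gradient in $\mathbf y_l$ is the posterior average of $2(\boldsymbol\Gamma_x^{-1}-\boldsymbol\Gamma_{x'}^{-1})\mathbf y_l$. The Gaussian Poincaré inequality [14] thus bounds the variance by a constant times $\mathbb E\max_{x'}V_{x'}$, where
$$V_{x'}=\sum_l\|(\boldsymbol\Gamma_x^{-1}-\boldsymbol\Gamma_{x'}^{-1})\mathbf y_l\|^2.$$
Each summand is a positive semidefinite Gaussian quadratic form of mean $O(\rho^2)$. Hence $\mathbb Ee^{V_{x'}/(C\rho^2)}\le2^L$ for a constant $C$, and
$$\mathbb E\max_{x'}V_{x'}\le C\rho^2(L+\log|A|)=O(\log M).$$

Draw $X$ from the maximizing prior $\pi$. Fix $\epsilon>0$ and one partition, and let $G$ be the block containing $X$. Each of the following holds with probability at least $1-\epsilon$:
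$$\pi(X|Y)\le e^{-h(A)+C_\epsilon\sqrt{\log M}},\qquad\pi_G(X|Y)\ge e^{-h(G)-C_\epsilon\sqrt{\log M}},\qquad\pi(X|Y,G)\ge\epsilon\,\pi_G(X|Y).$$
The first two follow from Chebyshev's inequality. The third follows from Markov's inequality, since $\mathbb E[\pi_G(X|Y)/\pi(X|Y,G)]=1$.

Suppose $h(A)-\max_Gh(G)\ge2C_\epsilon\sqrt{\log M}+2\log(1/\epsilon)$. On the three events,
$$\pi(G|Y)=\frac{\pi(X|Y)}{\pi(X|Y,G)}\le\epsilon,$$
so $\Pr(X'\in G)\le4\epsilon$. Thus all $m$ partitions separate $X$ from $X'$ with probability at least $1-4m\epsilon$. Lemma 1 now gives
$$\log|A|\ge I(X;Y)\ge(1-O(\rho))(1-4m\epsilon)(1+\eta)\log|A|,$$
a contradiction for small $\epsilon$ and large $M$. ∎

Write $p_t$ and $p_*$ for the densities with covariances $\boldsymbol\Sigma_t$ and $\boldsymbol\Sigma_*$. For $\theta\in[1/2,1]$, define the probability density
$$q_{st}=p_s^\theta\,p_t^\theta\,p_*^{1-2\theta}/Z_{st}.$$
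It describes i.i.d. Gaussian snapshots with covariance $\boldsymbol\Gamma_{st}=\boldsymbol\Sigma_*+\theta\rho(\mathbf P_s+\mathbf P_t)+O(\rho^2)$. For fixed $t$, the family $\{\boldsymbol\Gamma_{st}\}_s$ therefore has
$$\Delta(s,s')=2\theta^2n(1-B(s-s'))+o(\log M). \tag{7}$$

**Lemma 3:** Let $A,A'\subset[0,W]$ have at most $Q$ points each and lie at distance at least $d$. Let $h$ bound the value $h(\cdot)$ of each family $\{\boldsymbol\Gamma_{st}\}_{s\in A}$ with $t\in A'$, and of each family $\{\boldsymbol\Gamma_{st}\}_{t\in A'}$ with $s\in A$. Put
$$\psi(t)=\tfrac12\big(\theta^2+(1-\theta)^2\big)-\theta(1-\theta)B(t).$$
If $\theta=1/2$, or if $B(s-t)=o(1)$ uniformly on $A\times A'$, then
$$R(\beta)\ge M^{-o(1)}e^{-2h}\,\frac{d^2}{Q}\sum_{s\in A,\,t\in A'}M^{-\beta\psi(s-t)}.$$

*Proof:* Let $p_A$ and $p_{A'}$ be the uniform mixtures over the two sets. Le Cam's argument gives $R\ge\frac{d^2}8\int\min(p_A,p_{A'})$.

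Draw $(U,V)\in A\times A'$ from the prior $\nu_{st}\propto Z_{st}$, and draw $Y\sim q_{UV}$. The posterior is proportional to $p_s^\theta p_t^\theta$, so $U$ and $V$ are independent given $Y$. Hence
$$H(U,V|Y)=H(U|V,Y)+H(V|U,Y)\le2h.$$

Let $\bar q$ be the marginal density of $Y$. Under $q_{st}$, (3) shows that both $\log(q_{st}/p_s)$ and $\log(q_{st}/p_t)$ equal $n\psi(s-t)$, up to an error $o(\log M)$ in $L^1$. By Jensen's inequality,
$$\begin{aligned}\log\int\min(p_A,p_{A'})&\ge\mathbb E\log\frac{\min(p_U,p_V)}{Q\,\bar q}\\&=I(U,V;Y)-\log Q-n\,\mathbb E\psi(U-V)+o(\log M)\\&\ge H(\nu)-n\,\mathbb E\psi(U-V)-\log Q-2h-o(\log M).\end{aligned}$$

Averaging the logarithm of the definition of $q_{st}$ under $q_{st}$ and using (3) gives
$$\log Z_{st}=n\big(\theta^2B(s-t)-\theta(1-\theta)\big)+o(\log M).$$
Under either hypothesis, $\log Z_{st}+n\psi(s-t)$ is thus constant up to $o(\log M)$. It follows that $H(\nu)-n\mathbb E\psi=\log\sum_{s,t}e^{-n\psi(s-t)}+o(\log M)$. ∎

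The next statement places no restriction on the aperture.

**Proposition 1:** Let $N\le M^{O(1)}$ be a positive integer and $\tau=W/N$. If $R(\beta)\le M^{o(1)}\tau^2$, then
$$\sum_{k=1}^Nk^2M^{-\beta(1-B(k\tau))/4}\le M^{o(1)}.$$

*Proof:* Take $\theta=1/2$, so that $\psi=(1-B)/4$. Lemma 3 with $A=\{0\}$ and $A'=\{k\tau\}$ gives
$$n(1-B(k\tau))\ge8\log k-o(\log M),\qquad1\le k\le N.$$
Fix $\eta\in(0,1)$ and raise the budget to $\beta'=(1+3\eta)\beta$. By (7), grid points at distance $k\tau$ then have
$$\Delta\ge4(1+3\eta)\log k-o(\log M). \tag{8}$$

Let $h_Q$ be the largest value of $h$ over families indexed by at most $Q$ consecutive grid points. Fix $\epsilon>0$, let $Q\ge M^\epsilon$, and put $Q'=\lceil Q^{(1+\eta)/(1+2\eta)}\rceil$. Use two partitions into blocks of length $2Q'$, offset by $Q'$. Points separated by both have $k>Q'$, so (8) gives $\Delta\ge4(1+\eta)\log Q$ for large $M$. By Lemma 2,
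$$h_Q\le h_{2Q'}+O(\sqrt{\log M}).$$
A bounded number of such steps leads from $Q=N+1$ to $Q<M^\epsilon$, where $h_Q\le\epsilon\log M$. Since $\epsilon$ is arbitrary, $h_{N+1}=o(\log M)$.

Now split $\{1,\dots,N\}$ from the left into intervals $J=\{k_1,\dots,k_1+\ell\}$ with $\ell=\lfloor\min(k_1,N-k_1)/2\rfloor$. Each step either multiplies $k_1$ by at least $3/2$ or at least halves $N-k_1$. So there are $O(\log M)$ intervals.

For each $J$, apply Lemma 3 to
$$A=\tau\{0,\dots,\ell\},\qquad A'=\tau\{k_1,\dots,k_1+2\ell\}.$$
Every lag $k\in J$ occurs $\ell+1$ times, $Q\le2(\ell+1)$, and $d\ge k\tau/3$. Therefore
$$M^{o(1)}\tau^2\ge R(\beta)\ge R(\beta')\ge M^{-o(1)}\tau^2\sum_{k\in J}k^2M^{-\beta'(1-B(k\tau))/4}.$$
Sum over $J$. Replacing $\beta'$ by $\beta$ costs a factor of at most $M^{3\eta\beta/4}$, and $\eta$ is arbitrary. ∎

*Proof of necessity in Theorem 1:* If the CRB is attained, Proposition 1 applies to the grid used for sufficiency. Comparing its sum with the integral gives $\Lambda(\beta)\le M^{o(1)}$, so $\beta\ge\beta^*$. ∎

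### B. Uniform, Nested and Coprime Arrays

**Theorem 2:** Assume (A1)–(A3). Arrays with $S=M^{\gamma+o(1)}$ have $\beta^*\ge12\gamma$. For each $\gamma\ge1$, there are regular arrays with $S=\Theta(M^\gamma)$ and $\beta^*=12\gamma$. The ULA, nested and coprime arrays are regular, and
$$\beta^*_{\rm ULA}=12,\qquad\beta^*_{\rm Nest}=\max\Big\{24,\ \frac{20}{1-(1-\mu)^2},\ \frac{12}{1-\mu^2}\Big\},\qquad\beta^*_{\rm CP}\ge\frac{80}3 .$$
The last inequality is an equality exactly for balanced coprime arrays.

*Proof:* Since $B\ge0$, we have $\Lambda=\Omega(S^3M^{-\beta/4})$, which gives $\beta^*\ge12\gamma$.

Let $\omega=\log M$. The *main lobe* $t\le\omega/S$ contributes at most $\omega^3$ to $\Lambda$. Put $F_m(x)=m^{-1}\sum_{k=1}^me^{jkx}$ and let $\langle x\rangle$ be the distance from $x$ to $2\pi\mathbb Z$. Then
$$|F_m(x)|\le\frac{\pi}{m\langle x\rangle},\qquad1-|F_m(x)|^2=\Omega(\min\{1,m^2\langle x\rangle^2\}).$$
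By (1), a uniform subarray with $m$ sensors and spacing $q$ gives
$$1-B(t)\ge(m/M)^2(1-|F_m(qt)|^2). \tag{9}$$

*ULA and optimal arrays.* The ULA is regular and has $B=o(1)$ outside the main lobe. Thus $\lambda=(3-\beta/4)_+$.

For general $\gamma$, let $q=\lceil M^{\gamma-1}\rceil$ and draw each $d_m$ independently and uniformly from $\{(m-1)q+1,\dots,mq\}$. Then $S=\Theta(M^\gamma)$ and $\mathbb E\phi=F_{Mq}$. Hoeffding's inequality on a grid of polynomial size gives a realization with $\sup_t|\phi-F_{Mq}|=o(1)$. Again $B=o(1)$ outside the main lobe, so $\lambda=(3\gamma-\beta/4)_+$. Regularity follows from (1) and $1-\cos x\ge2x^2/\pi^2$ when $t\le\pi/(Mq)$, and from $|\phi|\le2/\pi+o(1)$ otherwise.

*Nested array.* Here
$$\phi(t)=\mu F_{N_1}(t)+(1-\mu)F_{N_2}((N_1+1)t)+o(1).$$
Regularity follows from (9), using the sparse subarray for $t\le\pi/(N_1+1)$ and the dense one otherwise. Outside the main lobe there are three regions.

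1. Within $\omega/S$ of a nonzero multiple of $2\pi/(N_1+1)$, the first term is $o(1)$. So $B\le(1-\mu)^2+o(1)$, with equality within $1/(\omega S)$ of the multiple. Both sets have measure $M^{-1+o(1)}$, also inside $[W/2,W]$.
2. At the remaining points with $t\le\omega/M$, the second term is $o(1)$. So $B\le\mu^2+o(1)$, with equality for $t\le1/(\omega M)$.
3. Elsewhere, $B=o(1)$.

Adding the contributions gives
$$\lambda(\beta)=\max\Big\{0,\ 5-\frac{\beta(1-(1-\mu)^2)}4,\ 3-\frac{\beta(1-\mu^2)}4,\ 6-\frac\beta4\Big\}.$$

*Coprime array.* Here
$$\phi(t)=\mu F_{2N_2}(N_1t)+(1-\mu)F_{N_1}(N_2t)+o(1).$$
Within $1/(\omega S)$ of the nonzero multiples of $2\pi/N_1$ we have $B=\mu^2+o(1)$. Near those of $2\pi/N_2$ we likewise have $B=(1-\mu)^2+o(1)$. As in region 1,
$$\beta^*\ge\frac{20}{1-\max(\mu,1-\mu)^2}\ge\frac{80}3,$$
and the second inequality is strict unless $\mu=1/2$.

Put $x=N_1N_2t/(2\pi)$, and let $x_1$ and $x_2$ be its distances to $N_2\mathbb Z$ and $N_1\mathbb Z$. By coprimality, either $x_1=x_2=x$ or $x_1+x_2\ge1$. With (9), this proves regularity.

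For $\mu=1/2$, outside the main lobe we have $x_1+x_2\ge1$ and
$$|\phi|\le\tfrac12\big(|\operatorname{sinc}2x_1|+|\operatorname{sinc}x_2|\big)+o(1),\qquad\operatorname{sinc}u=\frac{\sin\pi u}{\pi u}.$$
If $x_1\le0.2$ or $x_1\ge0.4$, one of the two terms is at most $0.234$. Otherwise they are at most $0.757$ and $0.505$. So $B\le0.631^2+o(1)<0.4$ for large $M$.

If both $x_1,x_2>\omega$, then $B=o(1)$. If exactly one is at most $\omega$, then $B\le1/4+o(1)$, and this occurs within $O(M)$ intervals of length $O(\omega/S)$. By the Chinese remainder theorem, both are at most $\omega$ only within $O(\omega^2)$ such intervals. These last intervals contribute the exponent $4-0.15\beta=0.8\,(5-3\beta/16)$ at most. Both balanced arrays therefore have
$$\lambda(\beta)=\max\{0,\ 5-3\beta/16,\ 6-\beta/4\}, \tag{10}$$
and $\beta^*=80/3$. ∎

**Remark:** A nested array meets the universal limit $24$ for $S=\Theta(M^2)$ exactly when $1-1/\sqrt6\le\mu\le1/\sqrt2$, that is, when about 59% to 71% of its sensors are in the dense part. No coprime array of the form $\mathcal D_{\rm CP}$ meets it.

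Binary tests give only the bound $R\ge M^{-o(1)}\max_tt^2M^{-\beta(1-B(t))/4}$ at this scale. This rules out attainment below $8$ for the ULA and below $64/3$ for the balanced nested array. The true thresholds are $12$ and $80/3$.

### C. Errors Below the Threshold

We call $E$ the *error exponent* if $R=M^{-E+o(1)}$. Let
$$E_r(\beta)=\begin{cases}\big(\sqrt{\beta/2}-\sqrt r\big)_+^2,&\beta\le8r,\\ \beta/4-r,&\beta\ge8r.\end{cases}$$
This is the classical reliability function of $M^r$ orthogonal signals [15].

**Theorem 3:** Under (A1)–(A3), the error exponents are as follows.

1. For the best $M$-sensor array, of any aperture: $\min\{E_1(\beta),\beta/6\}$.
2. For the ULA: $\min\{E_1(\beta),2\}$.
3. For the balanced nested and coprime arrays: $E_2(\beta)$ if $\beta\le16$, and $\min\{3\beta/16-1,4\}$ if $\beta\ge16$.

In particular, the ULA has the optimal exponent for $\beta\le12$. The balanced arrays have a strictly smaller exponent than the ULA for $2<\beta<16$, and a strictly larger one for $\beta>16$.

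*Proof: Upper bounds on $R$.* Put $r=1$ for the ULA and $r=2$ for the balanced arrays. For $\beta\ge8r$, use (6) with the values of $\lambda$ found above. For $\beta\le2r$, use $R\le W^2$.

Otherwise let $\theta=\sqrt{2r/\beta}\in(1/2,1)$. In (4), $B_i=1-o(1)$ and $B(t_k-t_i)=B_k+o(1)$. Chernoff's bound gives
$$\Pr(z_i<\theta)\le e^{-n(1-\theta)^2/2+o(n)}=M^{-E_r+o(1)},$$
$$\Pr(z_k\ge z_i\ge\theta)\le\mathbb Ee^{n\theta(z_k-z_i)+n(2\theta-1)(z_i-\theta)}=M^{-E_r-r(1-2B_k)+o(1)}.$$
There are $M^{r+o(1)}$ grid points. Outside the main lobe around $\delta$, they all have $B_k=o(1)$, with two exceptions when $r=2$. At most $M^{1+o(1)}$ points have only $B_k\le1/4+o(1)$, and at most $M^{o(1)}$ have only $B_k\le0.4$.

The sum of $M^{-r(1-2B_k)}$ outside the main lobe is therefore at most $M^{o(1)}$. Hence
$$R\le(\omega/S)^2+M^{-E_r+o(1)}=M^{-E_r+o(1)}.$$
For part 1, use the ULA when $\beta\le12$. When $\beta>12$, use the arrays of Theorem 2 with $\gamma=\beta/12$.

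*Lower bounds for every array.* If $R\le M^{-2\gamma}$ along a subsequence, Proposition 1 with $N=\lceil M^\gamma\rceil$ gives $N^3M^{-\beta/4}\le M^{o(1)}$. So $2\gamma\le\beta/6$.

Next, the positions are distinct integers, so Parseval's identity gives $\int_{-\pi}^\pi B=2\pi/M$. Thus $B>1/\omega$ only on a set of measure at most $2\pi\omega/M$. We can therefore greedily choose $A\subset[0,W/3]$ and $A'\subset[2W/3,W]$, each with $\lfloor M/\omega^2\rfloor$ points, such that $B\le1/\omega$ between any two chosen points.

If $\theta^2\beta>2$, then (7) and Lemma 2, with the partition into singletons, give $h=o(\log M)$. Lemma 3 then gives, with $r=1$,
$$R\ge M^{\,r-\beta(\theta^2+(1-\theta)^2)/2-o(1)}. \tag{11}$$
Take $\theta=1/2$ if $\beta>8r$, and let $\theta\downarrow\sqrt{2r/\beta}$ if $2r<\beta\le8r$. This gives $R\ge M^{-E_r-o(1)}$. The case $\beta\le2r$ follows by monotonicity. Together with $R=\Omega(\mathrm{CRB})$, this proves parts 1 and 2.

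*Lower bounds for balanced arrays, $\beta\le16$.* We use points of $[0,W]$ that carry two labels.

- For the nested array, take $2\pi(a+b/N_2)/(N_1+1)$, where $a$ is a multiple of $\lceil\omega\rceil$ and $b\in\{0,\dots,N_2-1\}$. The labels are $a$ and $b$.
- For the coprime array, take $2\pi x/(N_1N_2)$ with $x$ an integer. The labels are $x\bmod N_1$ and $x\bmod N_2$.

Each third of $[0,W]$ contains $M^{2-o(1)}$ points. The two labels determine the point, and each label value occurs at most $M$ times. By the formulas for $\phi$, two points have $B=o(1)$ if they share no label, and $B\le1/4+o(1)$ if they share one.

Color the values of both labels red or blue, independently at random. Let $A$ consist of the points in the first third with two red labels, and $A'$ of the points in the last third with two blue labels. A pair from these thirds that shares no label lands in $A\times A'$ with probability $1/16$. So some coloring has $|A||A'|=M^{4-o(1)}$, and $B=o(1)$ on $A\times A'$.

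Suppose $\theta^2\beta>4$. Points that share no label have $\Delta=(2\theta^2\beta+o(1))\log M$, and $2\theta^2\beta>8$. Since $|A|,|A'|\le M^2$, Lemma 2 applies with the two partitions by label. Each block has at most $M$ points, with $\Delta\ge(6-o(1))\log M$ between them. Lemma 2 therefore applies again within each block, with singletons. Thus $h=o(\log M)$, and Lemma 3 gives (11) with $r=2$. The same choice of $\theta$ as before yields $R\ge M^{-E_2-o(1)}$.

*Lower bounds for balanced arrays, $\beta\ge16$.* Let $A$ and $A'$ be the multiples of $2\pi/(N_1+1)$ (nested) or of $2\pi/N_1$ (coprime) in the two outer thirds. Each set has $\Theta(M)$ points, and all pairs have $B=1/4+o(1)$. With $\theta=1/2$, (7) gives $\Delta\ge(6-o(1))\log M$, so $h=o(\log M)$ by Lemma 2. Lemma 3 gives $R\ge M^{1-3\beta/16-o(1)}$. The bound $R=\Omega(\mathrm{CRB})$ caps the exponent at $4$. ∎

**Remark:** At $\beta=12$, the CRB ratio of a balanced nested array to the ULA is $\Theta(M^{-2})$. The ratio of their minimax errors is instead $M^{4\sqrt3-6+o(1)}$, where $4\sqrt3-6\approx0.93$. Also, (6) is not tight for $\beta<8r$. The sum over sidelobes always locates the threshold, but it need not give the error below it.

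## IV. Numerical Illustration

Table I evaluates Theorem 3. Its entries come from the formulas, not from simulation.

*Table I. Error exponent $E$, where $R=M^{-E+o(1)}$.*

| $\beta$ | 4 | 8 | 12 | 16 | 20 | 24 | 80/3 |
|---|---|---|---|---|---|---|---|
| ULA | 0.17 | 1 | 2 | 2 | 2 | 2 | 2 |
| Balanced nested or coprime | 0 | 0.34 | 1.07 | 2 | 2.75 | 3.5 | 4 |
| Best array | 0.17 | 1 | 2 | 2.67 | 3.33 | 4 | 4.44 |

For scale, take the values $\alpha=1.5$, $c=0.2$ and $M=100$ used in [1]. The budgets $12$, $16$ and $80/3$ correspond to about $1.4\times10^5$, $1.8\times10^5$ and $3.1\times10^5$ snapshots. These are leading-order values, and the corrections at finite $M$ may be substantial.

## V. Conclusion

Under (A1)–(A3), we determined the snapshot budget at which any array of polynomial aperture attains its CRB. No sparse geometry improves on the error exponent of the ULA until $\beta>12$. Balanced nested and coprime arrays overtake the ULA at $\beta=16$ and deliver their full $M^2$ gain from $\beta=80/3$.

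The proofs use (A2) only through $\rho\to0$, so they also cover $\alpha=1$ when $c$ tends to zero at any rate. They do not give the constants for $\alpha=1$ with $c$ fixed. The stated thresholds also assume a fixed range for the separation, and do not apply if it is known in advance to lie within one beamwidth.

## References

[1] S. Shahsavari and P. Pal, "Cramér-Rao bounds and resolution benefits of sparse arrays in measurement-dependent SNR regimes," *IEEE Signal Process. Lett.*, 2025, doi: 10.1109/LSP.2024.3525400.

[2] P. Pal and P. P. Vaidyanathan, "Nested arrays: A novel approach to array processing with enhanced degrees of freedom," *IEEE Trans. Signal Process.*, vol. 58, no. 8, 2010.

[3] P. P. Vaidyanathan and P. Pal, "Sparse sensing with co-prime samplers and arrays," *IEEE Trans. Signal Process.*, vol. 59, no. 2, 2011.

[4] M. Wang, Z. Zhang, and A. Nehorai, "Further results on the Cramér-Rao bound for sparse linear arrays," *IEEE Trans. Signal Process.*, vol. 67, no. 6, 2019.

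[5] I. A. Ibragimov and R. Z. Khas'minskii, "Estimation of a signal parameter in Gaussian white noise," *Probl. Peredachi Inf.*, vol. 10, no. 1, pp. 39–59, 1974.

[6] P. Sarangi, M. C. Hücümenoğlu, R. Rajamäki, and P. Pal, "Super-resolution with sparse arrays: A non-asymptotic analysis of spatio-temporal trade-offs," arXiv:2301.01734, 2023.

[7] D. C. Rife and R. R. Boorstyn, "Single-tone parameter estimation from discrete-time observations," *IEEE Trans. Inf. Theory*, vol. 20, no. 5, 1974.

[8] F. Athley, "Threshold region performance of maximum likelihood direction of arrival estimators," *IEEE Trans. Signal Process.*, vol. 53, no. 4, 2005.

[9] W. Chen, L. Zhu, W. Ma, Z. Chen, and R. Zhang, "MSE minimization for movable antenna enhanced wireless sensing via array geometry optimization," arXiv:2610.14882, 2026.

[10] K. L. Bell, Y. Ephraim, and H. L. Van Trees, "Explicit Ziv-Zakai lower bound for bearing estimation," *IEEE Trans. Signal Process.*, vol. 44, no. 11, 1996.

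[11] M. V. Burnashev, "On minimum attainable mean-square error in transmission of a parameter over a channel with white Gaussian noise," *Probl. Inf. Transm.*, vol. 21, no. 4, pp. 247–257, 1985.

[12] N. Weinberger and N. Merhav, "Lower bounds on parameter modulation-estimation under bandwidth constraints," arXiv:1606.06576, 2016.

[13] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.

[14] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[15] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.
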